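# Instant-Runoff Voting with Many Candidates: Phase Transition and Near-Optimality Among Majoritarian Rules in the Perturbed Culture

Claude

*Autonomous unpublished manuscript*

## Abstract

Durand proved that in the Perturbed Culture with a fixed number $m$ of candidates, any positive concentration $\theta$ makes Instant-Runoff Voting (IRV) immune to coalitional manipulation (CM) with high probability as the number $n$ of voters grows. We determine the phase transition when $m$ and $n$ both tend to infinity, at arbitrary relative speeds. The CM rate of IRV falls from 1 to 0 along a Gaussian curve, in a window of width $n^{-1/2}$ around an explicit critical value. This value is asymptotic to $\sqrt{4\log m/(3n)}$ when $\log m=o(n)$, and equals $1/2$ when $\log m\ge n/2$. We also prove that for all sufficiently large $m$, all odd $n$ and all $\theta$, the CM rate of IRV is at most $1+m^{-\eta}$ times that of any majoritarian rule, where $\eta>0$ is an absolute constant. Finally, for fixed $m\ge3$ and $0<\theta<1$, the CM rate of IRV has exact order $n^{-1/2}(1-\theta^2)^{n/2}$.

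## 1 Introduction

### 1.1 Motivation

In the *Perturbed Culture* [15], each voter adopts a reference ranking with probability $\theta$ and otherwise votes uniformly at random. Durand [5] used this model to explain why *Instant-Runoff Voting* (IRV) is rarely subject to *coalitional manipulation* (CM). With $m$ fixed and $n\to\infty$, the probability of CM tends to 0 once $\theta$ exceeds a critical value. This value is $\frac{m-2}{3m-2}$ for Plurality, $\frac{m-3}{5m-3}$ for the Two-Round System, and $0$ for IRV. The reason is that a *Super Condorcet Winner* (SCW) exists with high probability, and such a candidate protects IRV against all coalitions.

This theorem leaves two questions open. First, how much concentration does IRV need for given $m$ and $n$? The proof in [5] controls the frequencies of all $m!$ rankings, and an SCW must pass $2^{m-1}-1$ tests, so the answer could deteriorate quickly with $m$. Second, could another rule do much better? A critical value of zero cannot separate two rules that both attain it.

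### 1.2 Contributions

We answer both questions for large $m$ in the Perturbed Culture. Write $\rho(f,m,n,\theta)$ for the probability that rule $f$ is CM.

First, we prove that IRV is nearly optimal among *majoritarian* rules, those in which a strict majority can impose the winner (Theorem 4.3). There are absolute constants $m_0$ and $\eta>0$ such that
$$
\rho(\mathrm{IRV},m,n,\theta)\le(1+m^{-\eta})\,\rho(f,m,n,\theta)
$$
for all $m\ge m_0$, all odd $n$, all $\theta\in[0,1]$ and all majoritarian $f$. The error is relative, so the comparison remains meaningful when both rates are exponentially small. The explanation is that the exponentially many SCW tests add almost nothing to the probability of the ordinary Condorcet paradox.

Second, we determine the phase transition of IRV as $m,n\to\infty$, with no condition on their relative growth or on parity (Theorem 5.2). With $\alpha=(\log m)/n$, the critical value is
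$$
\theta_c(\alpha)=\inf_{y>0}\frac{\alpha+y\coth y-1}{y+y\coth y-1},
$$
and the CM rate follows an explicit Gaussian curve around it. In particular, the critical value tends to zero exactly when $m$ is subexponential in $n$.

Finally, for fixed $m\ge3$ and $0<\theta<1$, we replace the exponential upper bound of [5] by the exact order $n^{-1/2}(1-\theta^2)^{n/2}$ (Theorem 6.1).

### 1.3 Related Work

The closest works after [5] keep $m$ fixed. Durand [6] computes the critical values of the other standard ordinal rules. Under Impartial Culture ($\theta=0$), de Panafieu, Durand and Perarnau [4] show that the limit CM rate of IRV equals the limit probability that no SCW exists. Karabekyan and Karpov [10] then construct, for each $m\ge3$, a Condorcet-consistent rule with a strictly smaller limit rate under Impartial Culture. IRV is therefore not exactly optimal. Our first theorem bounds the gain that any majoritarian rule can achieve, at every concentration. Mossel, Procaccia and Rácz [12] and Xia [16] study a different transition, driven by the size of the coalition.

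Sauermann [14] and Pittel [13] study Condorcet winners with many candidates under Impartial Culture. We borrow from this literature the device of conditioning on the position of one candidate in every ballot. For fixed $m$, Caizergues et al. [3] give precise asymptotics for the probability that a given candidate is a Condorcet winner. The link between majoritarian rules and Condorcet winners comes from Durand, Mathieu and Noirie [7]. Our other tools (changes of measure, fractional moments and log-concavity) are standard in probability.

### 1.4 Limitations

The results are specific to the Perturbed Culture. We have not optimized $m_0$ or $\eta$, and their values give no useful guarantee for small elections. The multiplicative comparison between rules assumes an odd number of voters. For even $n$, we obtain an additive comparison as $m,n\to\infty$. Some restriction on the competing rules is necessary, since a dictatorship is never manipulable.

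### 1.5 Roadmap

Section 2 sets up the model. Section 3 studies Condorcet winners, and Section 4 compares them with Super Condorcet Winners. Sections 5 and 6 treat the critical regime and the convergence speed. Section 7 lists open questions.

## 2 Definitions and Notations

### 2.1 Profiles and Voting Rules

A *profile* assigns a strict ranking of the candidates $\{1,\dots,m\}$ to each of $n$ voters. A *voting rule* maps each profile to a candidate. The *score* of $c$ in a set $K\ni c$ is the number of voters who rank $c$ first within $K$. IRV repeatedly removes a candidate of lowest score among those remaining, with an arbitrary tie-breaking rule.

A rule is *majoritarian* if, for every candidate $c$, every set of more than $n/2$ voters, and every choice of the other ballots, the voters of that set have ballots that elect $c$. This is the informed majority coalition criterion of [7]. It holds for Plurality, the Two-Round System, IRV and all Condorcet-consistent rules.

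Candidate $c$ is a *Super Condorcet Winner* (SCW) if its score exceeds $n/|K|$ in every $K\ni c$ with $|K|\ge2$. It is a *Condorcet Winner* (CW) if this holds whenever $|K|=2$. It is a *weak Condorcet Winner* (WCW) if its score is at least $n/2$ whenever $|K|=2$. The last two notions coincide for odd $n$.

### 2.2 Coalitional Manipulability

A rule is *CM* in a profile if some voters can change their ballots so as to elect a candidate whom they all prefer to the original winner. We recall two known facts.

**Lemma 2.1** ([5, 7]). *If an SCW exists, then IRV is not CM. If no WCW exists, then every majoritarian rule is CM.*

*Proof.* An SCW $c$ is above average in every round, so it wins. Voters who prefer $d$ to $c$ contribute nothing to the score of $c$ while $d$ remains. They therefore cannot have $c$ eliminated before $d$. If there is no WCW, a strict majority prefers some candidate to the winner, and this majority can elect that candidate. ∎

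We use only two properties of IRV: it is majoritarian, and it is not CM when an SCW exists. Our theorems hold for any rule with both properties.

### 2.3 Perturbed Culture and CM Rate

Let $\theta\in[0,1]$. Independently, each voter is a *reference voter*, with ranking $1\succ\dots\succ m$, with probability $\theta$. Otherwise it is a *uniform voter*, with a uniformly random ranking. The *CM rate* $\rho(f,m,n,\theta)$ is the probability that $f$ is CM.

Let $N$ be the number of reference voters, and let $\mathbb P_N$ and $\mathbb E_N$ refer to the model with $N$ fixed. Logarithms are natural. We set
$$
D=n-N,\qquad x=N/\sqrt D,\qquad L=\log m .
$$
The letters $C$ and $\eta$ denote positive absolute constants whose values may change. In Sections 3–5, $m$ exceeds a suitable absolute constant.

### 2.4 Pairwise Contests

We generate the ballot of a uniform voter $v$ by drawing independent uniform values $t_{v,c}\in[0,1]$ and ranking the candidates by increasing value. Write $t_v=t_{v,1}$ and $t=(t_v)$.

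Let $X_j$ be the number of voters who prefer $j$ to $1$. Given $t$, the variables $X_2,\dots,X_m$ are independent copies of a sum $X$ of independent Bernoulli$(t_v)$ variables. Put
$$
p_k=\mathbb P(X\ge k\mid t),\qquad k_-=\lceil n/2\rceil,\qquad k_+=\lfloor n/2\rfloor+1,\qquad p_\pm=p_{k_\pm}.
$$
Our benchmark is $a=\mathbb P_N(1\text{ is not a CW})$. It satisfies
$$
a=\mathbb E_N\big[1-(1-p_-)^{m-1}\big]\ \ge\ \max\Big\{\mathbb E_Np_-,\ \tfrac14\mathbb E_N\min(1,mp_-)\Big\}. \tag{1}
$$

## 3 Condorcet Winners

We need lower bounds on $a$, and we need to know that candidates other than 1 are rarely Condorcet winners. Both come from estimates on the random quantity $p_k$. Until Lemma 3.6, we assume $D\ge1$.

### 3.1 Tail Estimates

For log-concave laws, the Chernoff bound is known to be nearly sharp (see Brazitikos and Chasapis [2]). We prove the form that we need.

**Lemma 3.1.** *Let $Y$ be a finite sum of independent Bernoulli variables, $k$ an integer, and $H=\sup_{\lambda\ge0}(\lambda k-\log\mathbb Ee^{\lambda Y})$. Then*
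$$
\frac{e^{-H}}{6(1+H)}\le\mathbb P(Y\ge k)\le e^{-H}.
$$

*Proof.* The upper bound is Markov's inequality. For the lower bound, write $\mathbb P(Y\ge k)=e^{-h}$. If $h=\infty$ then $H=\infty$, and the case $h\le1$ is trivial. So assume $1<h<\infty$.

The sequence $j\mapsto\mathbb P(Y\ge j)$ is log-concave, being a convolution of a step sequence with Bernoulli laws. Its logarithm thus has a supporting line at $k$. The slope $-\mu$ of this line is negative, because the sequence equals 1 for $j\le0$. Hence $\mathbb P(Y\ge s)\le e^{-h-\mu(s-k)}$ for all real $s$.

It follows that $Y$ is stochastically dominated by $k+(E-h)/\mu$, where $E$ is a standard exponential variable. Taking $\lambda=\mu(1-1/h)$ gives $e^{-H}\le he^{1-h}$. Since $\log h\le h/2$, we get $h\le2(1+H)$, and then $e^{-h}\ge e^{-H}/(2e(1+H))$. ∎

For real $y$, define
$$
\ell_y(u)=\log\big((1-u)e^{-y}+ue^y\big),\qquad S(y)=\sum_v\ell_y(t_v),\qquad \psi(y)=\int_0^1\ell_y(u)\,du=y\coth y-1,
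$$
where the sum runs over the uniform voters. Since $S(y)=\log\mathbb E[e^{y(2X-D)}\mid t]$, the exponent associated with $p_k$ in Lemma 3.1 is
$$
H_k=\sup_{y\ge0}\big(y(2k-D)-S(y)\big). \tag{2}
$$

The function $\psi$ is strictly convex. The expansion $\psi(y)=\sum_{j\ge1}2y^2/(y^2+\pi^2j^2)$ gives, term by term for $y\ge0$,
$$
\frac{y^2}3-\frac{y^4}{45}\le\psi(y)\le\frac{y^2}3,\qquad \psi'(y)\ge\frac{2y}3-\frac{4y^3}{45}. \tag{3}
$$
In particular, $\psi'(0.96)>0.55$, and $\psi(y)\ge5y^2/16$ on $[0,0.96]$. For $0\le\tau\le0.55$, the maximum of $\tau y-\psi(y)$ is therefore attained on this interval, and
$$
\sup_{y\ge0}\big(\tau y-\psi(y)\big)\le\tfrac45\tau^2. \tag{4}
$$

The next lemma bounds $H_k$ for typical ballots when $z=0$. For $z>0$, it covers ballots in which candidate 1 is placed unusually low.

**Lemma 3.2.** *Let $T>0$ and $z\ge0$, and assume that $\tau=(N+2+2T\sqrt D)/D$ is at most $0.55$. With $\mathbb P_N$-probability at least*
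$$
(1-2e^{-2T^2})\exp\big(-\tfrac23Dz^2-4zT\sqrt D\big),
$$
*both $H_{k_-}$ and $H_{k_+}$ are at most $D\big(\frac45\tau^2-\tau z+\frac13z^2\big)$.*

*Proof.* Call $u\in[0,1]^D$ *regular* if its empirical distribution function is uniformly within $T/\sqrt D$ of the identity. By the Dvoretzky–Kiefer–Wolfowitz inequality [11], the regular vectors have volume at least $1-2e^{-2T^2}$. For regular $u$ and smooth monotone $g$, integration by parts gives
$$
\Big|\sum_vg(u_v)-D\int_0^1g\Big|\le T\sqrt D\,|g(1)-g(0)|. \tag{5}
$$

Consider the increasing bijection $M(u)=ue^{z-\ell_z(u)}$ of $[0,1]$. Direct calculation shows that $M'=e^{-2\ell_z}$ and $\ell_y\circ M=\ell_{y+z}-\ell_z$. Apply $M$ coordinatewise to the regular vectors. By (5), the Jacobian is at least $\exp(-2D\psi(z)-4zT\sqrt D)$. By (3), the image has at least the volume claimed.

For $y\ge0$, the function $\ell_y\circ M$ increases from $-y$ to $y$. For $t$ in the image, (5) therefore gives
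$$
S(y)\ge D\big(\psi(y+z)-\psi(z)\big)-2yT\sqrt D.
$$
Since $2k_\pm-D\le N+2$, equation (2) yields
$$
H_{k_\pm}\le D\sup_{y\ge0}\big(\tau(y+z)-\psi(y+z)\big)-D\tau z+D\psi(z).
$$
We conclude by (3) and (4). ∎

### 3.2 Candidate 1

When $x$ is small, candidate 1 is very likely to lose a pairwise contest.

**Lemma 3.3.** *Let $k\in\{k_-,k_+\}$ with $k\le D$. Assume either that $D\le L/4$, or that $N\le D/2$ and $x^2\le\frac{11}9L$. Then $\mathbb E_N(1-p_k)^{m/2}\le Cm^{-\eta}$.*

The condition $k\le D$ is automatic if $N\le D/2$. For $k=k_-$, it holds whenever $N\le D$.

*Proof.* It suffices to show that $\mathbb P_N(p_k\le m^{-0.99})\le Cm^{-\eta}$.

If $D\le L/4$, we use $p_k\ge\prod_vt_v$ and $\mathbb E\prod_vt_v^{-1/2}=2^D$. Markov's inequality bounds the probability by $2^Dm^{-0.495}\le m^{-0.3}$.

If $D>L/4$, we apply Lemma 3.2 with $z=0$ and $T=\sqrt L/500$. For large $m$, we have $\tau\le\frac12+\frac8L+\frac4{500}\le0.55$. Except with probability $2e^{-2T^2}\le Cm^{-\eta}$,
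$$
H_k\le\tfrac45\big(x+2+2T\big)^2\le0.985\,L .
$$
Lemma 3.1 then gives $p_k>m^{-0.99}$. ∎

For larger $x$, a defeat may be rare, and we bound its probability on the exponential scale. With $u_+=\max(u,0)$, define
$$
A(\nu)=\min_{0\le h\le1}\Big\{\tfrac32h^2+\big(\tfrac1{20}+\tfrac34(1-h)^2-\nu\big)_+\Big\}.
$$
The first term is the cost of lowering candidate 1 in the ballots. The second is the remaining cost of finding an opponent who beats it.

**Lemma 3.4.** *If $N\le D/2$ and $x^2\ge L$, then $a\ge\exp\big(-A(L/x^2)\,x^2-Cx\big)$.*

*Proof.* Fix $h\in[0,1]$, and apply Lemma 3.2 with $T=1$ and $z=3hx/(2\sqrt D)$. Its hypothesis holds for large $m$, because $D\ge4x^2\ge4L$. Moreover, $x\le\tau\sqrt D\le x+4$. Thus, with probability at least $\frac12\exp(-\frac32h^2x^2-6x)$,
$$
H_{k_-}\le\big(\tfrac1{20}+\tfrac34(1-h)^2\big)x^2+Cx .
$$
Now apply Lemma 3.1 and (1), absorbing the polynomial factor into $e^{-Cx}$, and optimize over $h$. ∎

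### 3.3 The Other Candidates

A candidate $c\ge2$ is opposed by all reference voters in its contests with $1,\dots,c-1$, and supported by all of them in its other contests. Condition on $(t_{v,c})_v$. Both this vector and $(1-t_{v,c})_v$ have the law of $t$, so
$$
\begin{aligned}
\mathbb P_N(c\text{ is a CW})&\le\min\big\{\mathbb E_Np_+^{\,c-1},\ \mathbb E_N(1-p_-)^{m-c}\big\},\\
\mathbb P_N(c\text{ is a WCW})&\le\min\big\{\mathbb E_Np_-^{\,c-1},\ \mathbb E_N(1-p_+)^{m-c}\big\}.
\end{aligned} \tag{6}
$$
To sum these bounds over $c$, we show that $p_k$ is rarely close to 1.

**Lemma 3.5.** *Let $k\in\{k_-,k_+\}$, $d=2(k-1)-D$, and $0<\varepsilon\le1/7$.*

1. *If $d\ge0$, then $\mathbb P_N(1-p_k\le\varepsilon)\le C\varepsilon^{5/4}e^{-d^2/D}$.*
2. *If $d\ge-2$ and $D\ge96$, then $\mathbb P_N(1-p_k\le\varepsilon)\le C\varepsilon^{5/4}$.*

*In both cases, $\mathbb E_Np_k^{\,j}\le Cj^{-5/4}$ for all $j\ge1$.*

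*Proof.* Let $G(y)=-S(-y)$. This function is concave, with $G(0)=0$ and $G''\ge-D$, and it almost surely tends to $-\infty$ as $|y|\to\infty$. Write $G^*$ for its maximum over $\mathbb R$. We first show that
$$
\mathbb P_N(G^*\ge h)\le e^{-2h}\qquad\text{for all real }h. \tag{7}
$$
We may assume $h>0$. The vector with coordinates $w_v=\frac12\log\frac{t_v}{1-t_v}$ has the log-concave density $q(w)=\prod_v(2\cosh^2w_v)^{-1}$, and $e^{2G(y)}=q(w-y\mathbf 1)/q(w)$.

Let $F(s)$ be the restriction of $q$ to a line parallel to $\mathbf 1$, parametrized so that its maximum is at $s=0$. On this line, the event in (7) is $\{F(s)\le e^{-2h}F(0)\}=(-\infty,s_-]\cup[s_+,\infty)$. Log-concavity gives $F(s_++s)\le e^{-2h}F(s)$ for $s\ge0$, and similarly on the left. The event thus carries at most a fraction $e^{-2h}$ of the mass of each line, and Fubini's theorem gives (7).

We now apply Lemma 3.1 to $1-p_k=\mathbb P(D-X\ge D-k+1\mid t)$, whose exponent is $H=\sup_{y\ge0}(G(y)-dy)$. Suppose that $1-p_k\le\varepsilon$. Then $H>0$, since $\varepsilon<1/6$. Using $1+H\le3e^{H/3}$, we also get
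$$
H\ge h:=-\tfrac34\log(18\varepsilon).
$$

In case 1, the supremum is attained at some $y>0$ with $G'(y)=d$. Hence
$$
G^*\ge G(y+d/D)\ge G(y)+\frac{d^2}{2D}\ge h+\frac{d^2}{2D}.
$$
By (7), this has probability at most $(18\varepsilon)^{3/2}e^{-d^2/D}$.

In case 2, we may assume $h\ge34$ by enlarging $C$. Put $W=-\sum_v\log(1-t_v)$, so that $G(y)\le W-Dy$. Some $y\ge0$ satisfies $G(y)+2y\ge h$. If $y\le h/12$, then $G^*\ge5h/6$, which has probability at most $(18\varepsilon)^{5/4}$. Otherwise $W\ge h+(D-2)y\ge Dh/12$. Since $\mathbb Ee^{W/2}=2^D$, this has probability at most $2^De^{-Dh/24}\le e^{-Dh/48}\le e^{-2h}$.

In both cases, the bound $C\varepsilon^{5/4}$ extends to all $\varepsilon>0$ after enlarging $C$. Therefore
$$
\mathbb E_Np_k^{\,j}\le\mathbb E_Ne^{-j(1-p_k)}=\int_0^\infty e^{-s}\,\mathbb P_N(1-p_k\le s/j)\,ds\le Cj^{-5/4}. \qquad∎
$$

**Lemma 3.6.**

1. *If $N\ge1$, then $\mathbb P_N(\text{some }c\ne1\text{ is a CW})\le Cm^{-\eta}a$.*
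2. *As $\min(m,n)\to\infty$, $\mathbb P_N(\text{some }c\ne1\text{ is a WCW})\to0$, uniformly in $N\ge0$.*

*Proof.* Both probabilities vanish if $N>D$, so assume $N\le D$.

*Part 1.* For $k=k_+$, we have $d\ge N-1\ge0$, so case 1 of Lemma 3.5 applies.

Suppose first that $x^2\le L/16$. Then $N\le D/2$ or $D\le L/4$, so Lemma 3.3 applies to $k_-$. In particular $a\ge1/2$. For $J\le m/2$, we use the second bound of (6) when $c\le J$, and the first when $c>J$. The total is at most $CJm^{-\eta}+CJ^{-1/4}$. Taking $J$ to be a small power of $m$ proves the claim.

Suppose now that $x^2>L/16$. We sum the first bound of (6) and split according to whether $1-p_+>1/7$. Lemma 3.5 and a dyadic decomposition give
$$
\sum_{c\ge2}\mathbb E_Np_+^{\,c-1}\le\mathbb E_N\frac{p_+}{1-p_+}\le7\,\mathbb E_Np_-+Ce^{-x^2}, \tag{8}
$$
where we used $d^2/D\ge(N-1)^2/D\ge x^2-2$.

Next we bound $\mathbb E_Np_-$. When $p_-\le e^{-x^2/100}$, we have $p_-\le m^{-1/1600}\min(1,mp_-)$. When $p_->e^{-x^2/100}$, Hoeffding's inequality [9] forces $k_--\sum_vt_v<N/14$, and hence $\sum_v(t_v-\frac12)>3N/7$. Since $\mathbb Ee^{\lambda(t_v-1/2)}\le e^{\lambda^2/24}$, this has probability at most $e^{-54x^2/49}$. By (1),
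$$
\mathbb E_Np_-\le4m^{-1/1600}a+e^{-x^2}. \tag{9}
$$

It remains to compare $e^{-x^2}$ with $a$. By (1), $a\ge\mathbb P(\mathrm{Bin}(D,\frac12)\ge k_-)$. With $\tau=(2k_--D)/D\in[0,1]$, the Chernoff exponent of this binomial tail is
$$
D\sum_{j\ge1}\frac{\tau^{2j}}{2j(2j-1)}\le D\tau^2\log2\le(x+1)^2\log2 .
$$
As $\log2<3/4$, Lemma 3.1 gives $a\ge e^{-3x^2/4}/C$. Thus $e^{-x^2}\le Cm^{-1/64}a$, and (8) and (9) complete the proof.

*Part 2.* For $k=k_-$, we have $d\ge-2$, and $D\ge n/2\ge96$ for large $n$. By (6) and Lemma 3.5, the candidates $c>J$ contribute at most $CJ^{-1/4}$. It therefore suffices to treat each fixed $c\ge2$.

If $x^2>\min(L,D/4)$, Hoeffding's inequality bounds its probability by $\mathbb E_Np_-\le e^{-x^2/2}=o(1)$. Otherwise $N\le D/2$ and $x^2\le L$, and Lemma 3.3 with $k=k_+$ bounds it by $Cm^{-\eta}$. ∎

## 4 Super Condorcet Winners

### 4.1 Contests Against Several Opponents

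We say that candidate 1 *fails against* a set $R$ of $r$ opponents if its score in $R\cup\{1\}$ is at most $n/(r+1)$. A plain union bound over $R$ is too weak, because all these contests depend on the same vector $t$. We instead take the union bound given $t$, and then a fractional moment.

**Lemma 4.1.** *For $D\ge1$, $r\ge2$ and $0<s\le1$,*
$$
\mathbb P_N(1\text{ fails against some set of }r\text{ opponents})\le\exp\Big(-sr\Big(\frac{5x^2}{6+4s}-L\Big)\Big).
$$

*Proof.* The claim is trivial for $N=0$, so assume $N\ge1$. For $\lambda>0$, set $z=1-e^{-\lambda}$ and
$$
F(u)=-\log(1-zu^r)=\sum_{j\ge1}\frac{z^j}ju^{jr}.
$$
Given $t$, the score of candidate 1 against a fixed $R$ is $N+Y$, where $Y$ is a sum of independent Bernoulli$((1-t_v)^r)$ variables. Failure means $Y\le(D-rN)/(r+1)$. Its conditional probability $\pi$ therefore satisfies
$$
\pi\le\exp\Big(\lambda\frac{D-rN}{r+1}-\sum_vF(1-t_v)\Big).
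$$
Let $U$ be uniform on $[0,1]$. The probability in the statement is at most
$$
\mathbb E_N\min(1,m^r\pi)\le m^{sr}\,\mathbb E_N\pi^s\le m^{sr}\exp\Big(s\lambda\frac{D-rN}{r+1}\Big)\big(\mathbb Ee^{-sF(U)}\big)^D. \tag{10}
$$
We estimate the last factor in three steps.

*Mean.* Since $\lambda=\sum_jz^j/j$, we have
$$
\frac\lambda{r+1}-\mathbb EF(U)=\frac r{r+1}\sum_{j\ge2}\frac{z^j}j\,\frac{j-1}{jr+1},
\qquad
\frac{\lambda^2}2=\sum_{j\ge2}\frac{z^j}j\sum_{i<j}\frac1i .
$$
For $j,r\ge2$,
$$
\frac{(j-1)(2r+1)}{jr+1}\le\frac{5(j-1)}{2j+1}\le\sum_{i<j}\frac1i .
$$
The second inequality is an equality at $j=2$. It follows for larger $j$ by induction, because $\frac{15}{(2j+1)(2j+3)}\le\frac1j$. Hence
$$
\mathbb EF(U)\ge\frac\lambda{r+1}-\frac{\lambda^2r}{2(r+1)(2r+1)}.
$$

*Variance.* The quantity $\operatorname{Var}(U^i)=\frac{i^2}{(i+1)^2(2i+1)}$ decreases for $i\ge2$. Minkowski's inequality applied to the series for $F$ thus gives
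$$
\operatorname{Var}F(U)\le\frac{\lambda^2r^2}{(r+1)^2(2r+1)}.
$$

*Skewness.* Since $F$ is increasing and convex with $F(0)=0$, the variable $F(U)$ has a nonincreasing density on $(0,\infty)$. This remains true after tilting its law by $e^{-sF}$, for any $s\ge0$. By Khinchine's theorem [8], a variable with such a density has the law of $UV$, with $V\ge0$ independent of $U$. Its third central moment is then $\frac14\mathbb E[V(V-\mathbb EV)^2]\ge0$.

The third derivative of $s\mapsto\log\mathbb Ee^{-sF(U)}$ is therefore nonpositive on $[0,\infty)$. Taylor's formula and the first two steps give
$$
\log\mathbb Ee^{-sF(U)}\le-s\,\mathbb EF(U)+\frac{s^2}2\operatorname{Var}F(U)\le-\frac{s\lambda}{r+1}+\frac{s\lambda^2r(r+1+sr)}{2(r+1)^2(2r+1)}.
$$

Substituting in (10) and minimizing over $\lambda$, we obtain the bound
$$
\exp\Big(srL-srx^2\frac{2r+1}{2(r+1+sr)}\Big).
$$
Finally, $\frac{2r+1}{r+1+sr}\ge\frac5{3+2s}$, since this is equivalent to $(r-2)(1-s)\ge0$. ∎

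### 4.2 Near-Optimality of IRV

Letting $s$ be small in Lemma 4.1 shows that contests against several opponents become safe once $x^2/L$ is somewhat above $6/5$. By Lemma 3.3, pairwise defeats persist at least up to $x^2/L=11/9$ when $N\le D/2$. We now show that the pairwise contests also remain the main obstacle for all larger $x$.

**Lemma 4.2.** *For all $N\ge0$, $\mathbb P_N(1\text{ is a CW but not an SCW})\le Cm^{-\eta}a$.*

*Proof.* If $N>D/2$, then $N>n/3$, so candidate 1 cannot fail against two or more opponents. If $N\le D/2$ and $x^2\le\frac{11}9L$, Lemma 3.3 gives $1-a\le Cm^{-\eta}$, which suffices.

We may thus assume that $N\le D/2$ and $\nu=L/x^2\le9/11$. Define
$$
B(\nu)=\max_{0\le q\le1}q\Big(\frac5{6+2q}-\nu\Big).
$$
We claim that $B>A$ on $[0,9/11]$.

- If $\frac45\le\nu\le\frac9{11}$, then $h=0$ gives $A(\nu)=0$. On the other hand, $B(\nu)>0$ because $\nu<\frac56$.
- If $\frac{23}{60}\le\nu<\frac45$, write $\nu=\frac1{20}+\frac34(1-h)^2$ with $0<h\le\frac13$. Then $A(\nu)\le\frac32h^2$. Take $q=\frac{2h}{1-h}\in(0,1]$. Since $\frac5{6+2q}\ge\frac3{4+2q}+\frac1{12}$ on $[0,1]$, we get $B(\nu)\ge\frac32h^2+\frac q{30}$.
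- If $\nu<\frac{23}{60}$, then $h=\frac13$ gives $A(\nu)\le\frac{11}{20}-\nu$, whereas $q=1$ gives $B(\nu)\ge\frac58-\nu$.

Both functions are continuous, so $B\ge A+\gamma$ on $[0,9/11]$ for an absolute constant $\gamma>0$.

Apply Lemma 4.1 with $s=q/2$, where $q>0$ attains $B(\nu)$. For large $m$, the probability in the statement is at most
$$
\sum_{r\ge2}e^{-rB(\nu)x^2/2}\le2e^{-B(\nu)x^2}\le2e^{-\gamma x^2+Cx}\,a,
$$
where the last step uses Lemma 3.4. Since $x^2\ge L$, this is at most $Cm^{-\eta}a$. ∎

For $N\ge1$, Lemmas 4.2 and 3.6 give
$$
\mathbb P_N(\text{no SCW})\le(1+Cm^{-\eta})\,a,\qquad \mathbb P_N(\text{no CW})\ge(1-Cm^{-\eta})\,a .
$$
After decreasing $\eta$, we obtain $\mathbb P_N(\text{no SCW})\le(1+m^{-\eta})\,\mathbb P_N(\text{no CW})$ for large $m$.

This inequality also holds for $N=0$. Indeed, both events are invariant under relabeling the candidates, and relabeling according to the first voter's ranking reduces the case $N=0$ to the case $N=1$. Averaging over $N$ and applying Lemma 2.1, we have proved our first theorem.

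**Theorem 4.3.** *There are absolute constants $m_0$ and $\eta>0$ such that, in the Perturbed Culture with any $m\ge m_0$, $n\ge1$ and $\theta\in[0,1]$,*
$$
\rho(\mathrm{IRV},m,n,\theta)\le\mathbb P(\text{no SCW})\le(1+m^{-\eta})\,\mathbb P(\text{no CW}).
$$
*If moreover $n$ is odd, then every majoritarian rule $f$ satisfies*
$$
\rho(\mathrm{IRV},m,n,\theta)\le(1+m^{-\eta})\,\rho(f,m,n,\theta).
$$

The rule $f$ need not be anonymous or neutral. It may even be designed with knowledge of $\theta$ and of the reference ranking.

## 5 Critical Regime

In this section $\min(m,n)\to\infty$. Let $X^*=\max_{j\ge2}X_j$. Lemmas 2.1, 3.6 and 4.2 show that, uniformly in $\theta$ and in the majoritarian rule $f$,
$$
\rho(f,m,n,\theta)\ge\mathbb P(X^*>n/2)-o(1),\qquad
\rho(\mathrm{IRV},m,n,\theta)\le\mathbb P(X^*\ge n/2)+o(1). \tag{11}
$$
It remains to find the limit law of $X^*$.

### 5.1 Critical Value

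For $\alpha\ge0$ and $y>0$, set
$$
g_\alpha(y)=\frac{\alpha+\psi(y)}{y+\psi(y)},\qquad \theta_c(\alpha)=\inf_{y>0}g_\alpha(y). \tag{12}
$$
We extend $g_\alpha$ to $[0,\infty]$ by its limits: $g_\alpha(\infty)=1/2$, $g_0(0)=0$, and $g_\alpha(0)=\infty$ for $\alpha>0$. It then has a unique minimizer $y_\alpha\in[0,\infty]$. To see this, note that $g_\alpha(y)<1/2$ if and only if $2\alpha<y-\psi(y)$, and that $y-\psi(y)=1-\frac{2y}{e^{2y}-1}$ increases from 0 to 1.

- For $\alpha=0$, we have $y_\alpha=0$ and $\theta_c=0$.
- For $0<\alpha<1/2$, the minimum is below $1/2$ and is attained in $(0,\infty)$. The minimizer is unique, being a zero of the nonnegative, strictly convex function $\alpha+(1-\theta_c)\psi(y)-\theta_cy$.
- For $\alpha\ge1/2$, we have $y_\alpha=\infty$ and $\theta_c=1/2$. We use these values for $\alpha=\infty$ too.

The map $(\alpha,y)\mapsto g_\alpha(y)$ is lower semicontinuous on the compact set $[0,1]\times[0,\infty]$, so $\theta_c$ is lower semicontinuous. It is also upper semicontinuous, as an infimum of continuous functions. By compactness and uniqueness of the minimizer, if $\alpha_i\to\alpha\in[0,\infty]$ and $V$ is a neighborhood of $y_\alpha$, then
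$$
\liminf_i\ \inf_{y\notin V}\big(g_{\alpha_i}(y)-\theta_c(\alpha_i)\big)>0. \tag{13}
$$
Here values $\alpha_i>1$ are handled by $g_{\alpha_i}\ge g_1$. In particular, $y_\alpha$ is continuous in $\alpha$.

By (3), the choice $y=\sqrt{3\alpha}$ gives $\theta_c(\alpha)\le\sqrt{4\alpha/3}$. As $\alpha\to0$, this forces $y_\alpha=O(\sqrt\alpha)$, because $g_\alpha\ge g_0$ and $g_0(y)\sim y/3$ near 0. By (3) again, $g_\alpha(y)\ge(1-O(y))\sqrt{4\alpha/3}$ for small $y$. Hence
$$
\theta_c(\alpha)=\sqrt{4\alpha/3}+O(\alpha)\qquad(\alpha\to0). \tag{14}
$$

To describe the width of the transition, define for $u\in[0,1]$
$$
\varphi_y(u)=\frac{\log(1-u+ue^{2y})}{2y},\qquad\varphi_0(u)=u,\qquad\varphi_\infty(u)=\mathbf 1_{u>0}.
$$
Its mean $\mu(y)=\int_0^1\varphi_y$ lies in $[\frac12,1]$, and equals $\frac{y+\psi(y)}{2y}$ for $0<y<\infty$. Let $\xi$ be equal to 0 with probability $\theta_c(\alpha)$, and uniform on $[0,1]$ otherwise. We put
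$$
\sigma(\alpha)=\frac{\sqrt{\operatorname{Var}\varphi_{y_\alpha}(\xi)}}{\mu(y_\alpha)}. \tag{15}
$$
This function is positive and continuous on $[0,\infty]$. It satisfies $\sigma(0)=1/\sqrt3$, and $\sigma(\alpha)=1/2$ for $\alpha\ge1/2$.

### 5.2 Critical Window

**Lemma 5.1.** *Consider a sequence of parameters with $m,n\to\infty$, $L/n\to\alpha\in[0,\infty]$, and $\sqrt n\,(\theta-\theta_c(L/n))\to s\in\mathbb R$. Then $(X^*-n/2)/\sqrt n$ converges in law to $\mu(y_\alpha)\,(\sigma(\alpha)\mathcal N-s)$, where $\mathcal N$ is a standard normal variable.*

*Proof.* Set $t_v=0$ for the reference voters. For $h\ge0$, define
$$
Q(h)=\inf_{y>0}\Big(\frac h{2y}+\sum_{v=1}^n\varphi_y(t_v)\Big).
$$

*Step 1: $X^*$ is close to $Q(L)$.* Since $H_k=\sup_{y>0}2y\big(k-\sum_v\varphi_y(t_v)\big)$, we have $H_k\le h$ if and only if $k\le Q(h)$. Let $\Delta=L^{1/4}$. Lemma 3.1 gives
$$
mp_k\le e^{-\Delta}\quad\text{if }k>Q(L+\Delta),\qquad mp_k\ge\frac{e^{\Delta}}{6(1+L)}\quad\text{if }k\le Q(L-\Delta).
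$$
The $X_j$ are independent given $t$. Therefore, with probability tending to 1,
$$
Q(L-\Delta)-1\le X^*\le Q(L+\Delta).
$$

The function $Q$ is concave and nondecreasing. Jensen's inequality and Hoeffding's lemma give $u\le\varphi_y(u)\le u+y/4$, whence $Q(h)-Q(0)\le\sqrt{hn/2}$. By concavity,
$$
Q(L+\Delta)-Q(L-\Delta)\le\frac{2\Delta}{L-\Delta}\sqrt{(L-\Delta)n/2}=o(\sqrt n).
$$
Thus $(X^*-Q(L))/\sqrt n\to0$ in probability.

*Step 2: fluctuations of $Q(L)$.* Put $Z_n(y)=n^{-1/2}\sum_v\big(\varphi_y(t_v)-(1-\theta)\mu(y)\big)$. Rearranging the definition of $Q$ gives
$$
\frac{Q(L)-n/2}{\sqrt n}=\inf_{y>0}\Big(\mu(y)\sqrt n\,\big(g_{L/n}(y)-\theta\big)+Z_n(y)\Big). \tag{16}
$$

Represent $t_v$ as $(U_v-\theta)_+/(1-\theta)$, with $U_v$ independent and uniform on $[0,1]$. Let $\beta_n(u)=n^{-1/2}\sum_v(\mathbf 1_{U_v\le u}-u)$. Let $\kappa_y$ be the probability measure on $[0,1]$ with $\kappa_y([0,u))=\varphi_y(u)$. It depends weakly continuously on $y\in[0,\infty]$, and
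$$
Z_n(y)=-\int\beta_n\big(\theta+(1-\theta)u\big)\,\kappa_y(du).
$$

By Donsker's theorem and Skorokhod's representation [1], we may assume that $\beta_n$ converges uniformly, almost surely, to a Brownian bridge. Since $\theta\to\theta_c(\alpha)$, the process $Z_n$ then converges uniformly on $[0,\infty]$ to a continuous centered Gaussian process $Z$. Its variance is $\operatorname{Var}Z(y)=\operatorname{Var}\varphi_y(\xi)$.

In (16), write
$$
\sqrt n\,\big(g_{L/n}(y)-\theta\big)=\sqrt n\,\big(g_{L/n}(y)-\theta_c(L/n)\big)-s+o(1).
$$
The first term on the right is nonnegative. By (13), it tends to infinity uniformly outside any neighborhood of $y_\alpha$. It also tends to 0 as $y\to y_{L/n}$, and $y_{L/n}\to y_\alpha$. The infimum in (16) therefore converges to $Z(y_\alpha)-s\mu(y_\alpha)$, which has the stated law. ∎

Let $\Phi$ be the standard normal distribution function. Along the sequences of Lemma 5.1, both $\mathbb P(X^*>n/2)$ and $\mathbb P(X^*\ge n/2)$ converge to $\Phi(-s/\sigma(\alpha))$.

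Both probabilities are nonincreasing in $\theta$, since replacing a ballot by the reference ranking cannot increase any $X_j$. The convergence therefore extends to $s=\pm\infty$. Every sequence of parameters with $m,n\to\infty$ has a subsequence along which $\alpha$ and $s$ exist as extended limits. Combining this with (11), and recalling that IRV is majoritarian, we obtain the following theorem.

**Theorem 5.2.** *Let $\alpha=(\log m)/n$, and let $\theta_c$ and $\sigma$ be given by (12) and (15). As $\min(m,n)\to\infty$,*
$$
\sup_{\theta\in[0,1]}\left|\rho(\mathrm{IRV},m,n,\theta)-\Phi\left(\frac{\sqrt n\,(\theta_c(\alpha)-\theta)}{\sigma(\alpha)}\right)\right|\longrightarrow0 .
$$
*The same holds with $\rho(\mathrm{IRV},m,n,\theta)$ replaced by the minimum of $\rho(f,m,n,\theta)$ over all majoritarian rules $f$.*

For example, suppose that $m\to\infty$ and $\log m=o(\sqrt n)$. By (14), for every real $s$,
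$$
\rho\left(\mathrm{IRV},m,n,\sqrt{\frac{4\log m}{3n}}+\frac s{\sqrt n}\right)\longrightarrow\Phi(-\sqrt3\,s).
$$

## 6 Convergence Speed

We return to the setting of [5], with fixed $m\ge3$ and $0<\theta<1$, and $n\to\infty$. An elementary argument shows that the pairwise contests dominate here too.

Let $Y\sim\mathrm{Bin}(n,\frac{1-\theta}2)$, and set $b_n=\mathbb P(Y\ge n/2)$ and $b_n'=\mathbb P(Y>n/2)$. The terms of these tails decay geometrically. By Stirling's formula, both are therefore of order $n^{-1/2}(1-\theta^2)^{n/2}$.

*Upper bound.* In a set of $k$ candidates, the score of candidate 1 has law $\mathrm{Bin}(n,\theta+\frac{1-\theta}k)$. By the Chernoff bound, it is at most $n/k$ with probability at most $e^{-nI_k}$, where
$$
I_k=-\log(1-\theta)-\frac1k\log\Big(1+\frac{k\theta}{1-\theta}\Big).
$$
This quantity increases strictly with $k$, and $I_2=-\frac12\log(1-\theta^2)$. The sets with $k\ge3$ thus contribute $o(b_n)$, so that $\mathbb P(\text{no SCW})\le(m-1+o(1))\,b_n$.

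*Lower bound.* For $i<j$, let $E_{ij}$ be the event that at least $n/2$ voters prefer $j$ to $i$. Take two distinct pairs, and let $\chi,\chi'$ be the corresponding indicators for one voter. They have the same law, and differ with positive probability. With $e^{2\lambda}=\frac{1+\theta}{1-\theta}$, the arithmetic-geometric mean inequality gives
$$
e^{-\lambda}\,\mathbb Ee^{\lambda(\chi+\chi')}<e^{-\lambda}\,\mathbb Ee^{2\lambda\chi}=\sqrt{1-\theta^2}.
$$
By Markov's inequality, the two events occur together with probability at most the $n$-th power of the left-hand side. This is $o(b_n')$.

For each $c\ge3$, consider the event that $c$ strictly beats 1 and no $E_{ij}$ other than $E_{1c}$ occurs. It has probability $(1-o(1))\,b_n'$. On this event, $c$ beats 1, candidate 2 beats $c$, and candidate 1 beats everyone except $c$. Hence there is no WCW. These $m-2$ events are disjoint, and Lemma 2.1 gives our last theorem.

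**Theorem 6.1.** *Fix $m\ge3$ and $0<\theta<1$. As $n\to\infty$, for every majoritarian rule $f$,*
$$
\rho(f,m,n,\theta)\ge(m-2-o(1))\,b_n',\qquad\rho(\mathrm{IRV},m,n,\theta)\le(m-1+o(1))\,b_n .
$$
*In particular, $\rho(\mathrm{IRV},m,n,\theta)=\Theta\big(n^{-1/2}(1-\theta^2)^{n/2}\big)$.*

The exponential rate $-\frac12\log(1-\theta^2)$ does not depend on $m$, and no majoritarian rule has a better one. The simulations of [5, Section 6.2] suggested that such rates vanish near the critical value with an exponent smaller than 2. For IRV, Theorem 6.1 shows that the exponent is exactly 2.

## 7 Future Work

The best exponent $\eta$ in Theorem 4.3 is unknown. Along odd $n$ with fixed $m$ and $0<\theta<1$, Theorem 6.1 bounds the limiting ratio between IRV and the best majoritarian rule by $\frac{m-1}{m-2}$. It would be useful to have an explicit bound for small $m$ that is uniform in $\theta$ and in odd $n$. Our proof also uses the fact that reference voters put candidate 1 first in every contest. Whether IRV remains nearly optimal under a more diffuse advantage, as in the Mallows model, is left open.
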